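# A Dichotomy for Exact Regular Abstraction of Array Formulae with Order Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong and Lin verify array systems by abstracting arrays into words with indexed predicates. For singly indexed formulae, they compute a regular overapproximation of this abstraction. We show that the abstraction *itself* is regular and computable, provided that neither the formula nor the predicates compare two entries at a quantified index with a numerical offset. This remains true when we add guarded constraints that relate any number of universally quantified indices, ranging over a finite array segment, through *tame* clauses of order comparisons. Tameness is a simple graph condition, and it is sharp: every other order clause yields non-regular abstractions and an undecidable satisfiability problem. Any single nontrivial offset has the same effect. For systems and predicates in the tame fragment, we thus obtain the most precise abstract system that the predicates allow.

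## 1 Introduction

Array systems model programs over linear data structures, as well as protocols with unboundedly many processes. They are hard to verify because their entries come from an infinite domain and their specifications quantify over positions. Hong and Lin [12] address both difficulties with indexed predicates. A state is mapped to a word that lists the truth values of the predicates, position by position. A formula $\phi$ thereby defines a set $\alpha(\phi)$ of abstract states. Their correctness theorem [12, Section 5] provides, for every *singly indexed* $\phi$, a computable regular set $R$ with

$$\alpha(\phi)\subseteq R.$$

Their methods for safety and liveness are built on this inclusion.

The theorem has two limitations. First, the inclusion can be strict, so a failed proof does not show that the predicates were inadequate. Second, an atom may read the arrays at only one quantified index. This excludes assumptions as common as "all process identifiers are distinct".

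**Contributions.** We work in the logic of [12], with integer entries. Call a singly indexed formula or predicate *local* if it never compares two entries at a quantified index with an offset. Thus $a[i]\le b[i+1]$ and $a[i]\le a[n]+3$ are local, while $a[i+1]=a[i]+1$ is not. Quantifier alternation is unrestricted. To local formulae we add constraints

$$\forall i_1,\dots,i_l\in[1,n].\ g\Rightarrow C,$$

where $g$ is local and $C$ is a disjunction of offset-free comparisons between entries at these indices. We also add constraints of shape $\forall\exists^*$ that ask for a larger, smaller, or different entry. Our results are as follows.

- **Exactness** (Theorem 5.6). For local predicates, and positive combinations of local formulae and such constraints, $\alpha(\phi)$ is regular and computable whenever all clauses $C$ are tame (Definition 4.1).
- **Sharpness** (Theorem 6.2). Any one clause that is not tame destroys both regularity and decidability. So does any one nontrivial offset, and so does equality in the $\forall\exists^*$ constraints.
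- **Verification** (Theorem 7.1). For tame systems and local predicates, the least abstract system is computable. Reachability in a given number of steps is decidable for all array sizes at once.

| Formulae (with local predicates) | Hong and Lin [12] | This paper |
|---|---|---|
| Local | overapproximation | exact |
| With tame multi-index constraints | not covered | exact |
| With any other order clause | not covered | exactness impossible in general |
| Singly indexed, with offsets | overapproximation | exactness impossible in general |

The main step is a *separation* property. Cut a model of tame constraints at any position. Its values can then be rearranged so that the values of the two halves interleave only a bounded number of times. A finite automaton can carry such an interleaving across the cut. Every clause that is not tame can instead force two long sequences to advance in lockstep.

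## 2 An Illustrative Example

Let process $i$ store an identifier $id[i]$ and a presumed leader $ld[i]$. Consider the predicates $ld[\iota]=id[\iota]$ and $ld[\iota]=ld[\iota-1]$, and the formula

$$\phi:=\forall i,j\in[1,n].\ i\ne j\Rightarrow id[i]\ne id[j].$$

The second predicate divides the processes into blocks with a common leader. The words in $\alpha(\phi)$ are exactly those in which the first predicate holds at most once per block. This is a regular condition, but $\phi$ is not singly indexed, so the procedure of [12] does not apply.

Now give each process a timestamp, and require

$$\forall i,j\in[1,n].\ i<j\Rightarrow\big(ld[i]\ne ld[j]\ \vee\ ts[i]<ts[j]\big).$$

The underlying clause $x\ne y\vee u<v$ is tame, so it can be abstracted exactly under every local guard. The clause $x\ne y\vee u\le v$ is not tame. Two instances of it turn one equality into another, and suitable guards let this process continue along the arrays.

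Exactness is a gain for local formulae too. Take $n\ge2\wedge a[1]=a[n]$ with the predicate $a[\iota]<a[\iota+1]$. The exact abstraction excludes the word $1^n$. The abstraction of [12] inspects only boundedly many positions for this formula, and admits $1^n$ for large $n$.

## 3 Preliminaries

**Indexed array logic.** Index terms have the form $c$ or $i+c$, where $c\in\mathbb Z$ and $i$ is an index variable. Data terms have the form $c$, $v+c$, or $a[I]+c$, where $v$ is a data variable, $a$ an array, and $I$ an index term. We call the constant added outside a read its *offset*. Atoms compare two terms of the same sort by a relation $\bowtie\ \in\{=,\ne,<,\le,>,\ge\}$. Formulae use Boolean connectives and quantifiers over indices.

Arrays are functions $\mathbb Z\to\mathbb Z$, and quantifiers range over $\mathbb Z$. Free index variables take values in $\mathbb N$, as in the abstract domain of [12]. A nonempty set of them, including the array sizes, are *parameters*.

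**Abstraction.** An *indexed predicate* is an atom with a designated index variable $\iota$. Fix predicates $\mathcal P=\langle P_1,\dots,P_m\rangle$. For a state $s$, let $\alpha(s)=(s_{int},w)$. Here $s_{int}$ lists the values of the free index variables. The word $w$ over $\{0,1\}^m$ has the largest parameter value as its length, and its $p$-th letter gives the truth values of $\mathcal P$ at $\iota=p$. We put $\alpha(\phi)=\{\alpha(s):s\models\phi\}$.

An abstract state is encoded by writing $w$ and the unary representations of $s_{int}$ on parallel tracks, padded with zeros. A set of abstract states is *regular* if its encoding is. A *regular abstraction* of $\phi$ is a regular superset of $\alpha(\phi)$. Regular relations are effectively closed under Boolean operations and projection [12, Proposition 4.1].

**Types.** We use standard facts about first-order logic over a finite relational signature [15, 16]. The tuples of a given length have finitely many types of quantifier rank $q$, and a list of formulae defining these types is computable. In a concatenation of labelled linear orders, the type of a tuple is effectively determined by the types of its parts in the factors. We refer to the last fact as *composition*.

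**Constraint LTL.** Consider LTL over infinite sequences of integer valuations, with atoms that compare variables at a bounded distance by $<$ or $=$. Its satisfiability problem is decidable [7]. Also, first-order sentences over $\omega$-words translate effectively into LTL [9].

## 4 Tame Array Formulae

A read $a[i+c]$ is *moving* if $i$ is quantified or is $\iota$. A data term without a moving read is *fixed*. A data atom is *local* if one of its sides is fixed, or if it has the form $a[i+c]\bowtie b[i+c']$ with the same variable $i$. A formula or predicate is *local* if all its data atoms are.

### 4.1 Order Clauses

An *order clause* $C(x_1,\dots,x_k)$ is a disjunction of literals $x_p\bowtie x_q$. Its *pattern* is $\neg C$, written as a conjunction of literals over $=,\ne,<,\le$.

Draw an arc from $x$ to $y$ for each pattern literal $x<y$ or $x\le y$, and arcs in both directions for $x=y$. The strongly connected components are the *classes*. An arc between different classes induces an *edge* between them. A pattern literal is *hard* if its relation is $<$ or $\ne$.

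If a hard literal lies within one class, then $C$ is valid. Otherwise we have:

> **(R)** An assignment satisfies the pattern if it is constant on each class, gives different classes different values, and increases along every edge.

**Definition 4.1 (Tame clause).** An order clause is *tame* if it is valid, or if both of the following hold.

- **(T1)** All edges have the same tail, or all edges have the same head.
- **(T2)** Every class with at least two variables contains a variable of every hard literal.

Otherwise the clause is *wild*.

**Example 4.2.** Every single literal is tame. Some longer clauses are classified below.

| Clause | Pattern | Status |
|---|---|---|
| $x\ne y\vee u\ne v$ | $x=y,\ u=v$ | tame |
| $x=y\vee u=v$ | $x\ne y,\ u\ne v$ | tame |
| $x\ge y\vee x\ge z$ | $x<y,\ x<z$ | tame |
| $x\ne y\vee u<v$ | $x=y,\ v\le u$ | tame |
| $x\ne y\vee u\le v$ | $x=y,\ v<u$ | violates (T2) |
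| $x\ge y\vee y\ge z$ | $x<y,\ y<z$ | violates (T1) |
| $x<y\vee u<v$ | $y\le x,\ v\le u$ | violates (T1) |

### 4.2 Constraints and Formulae

*Universal constraints* and *witness constraints* have the respective forms

$$\forall\bar\imath\in[1,x].\ g\Rightarrow C(e_1,\dots,e_k),$$

$$\forall i\in[1,x].\ g_0\Rightarrow\exists\bar\jmath\in[1,x].\ \bigvee_h\big(g_h\wedge e_h\bowtie_h e'_h\big).$$

Here $x$ is a free index variable and $C$ is an order clause. The guards $g,g_0,g_h$ are local and may contain further quantifiers. Each $e_h,e'_h$ is a fixed term or a moving read without offset. A universal constraint is tame if $C$ is. A witness constraint is tame if no $\bowtie_h$ is equality.

**Definition 4.3 (Tame formula).** A formula is *tame* if it is built from local formulae and tame constraints by $\wedge$ and $\vee$. We also allow an outer block of existential index quantifiers over $\mathbb N$, whose variables count as free in the matrix.

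The negation of any universal constraint is tame, since its indices become outer existential variables.

## 5 Computation of Exact Abstractions

We first solve the problem for finite words with ordered data, and then reduce arrays to this setting.

### 5.1 Separating a Data Word

A *data word* $(u,d)$ is a word $u$ over a finite alphabet, together with a map $d$ from its positions to $\mathbb Q$. We view it as a structure with the position order, the labels, and the preorder $d(p)\le d(p')$. A *guard* is a first-order formula that does not mention the data.

A *tame specification* $\Theta$ is a finite conjunction of closed guards and sentences of the forms

$$\forall\bar x.\ g(\bar x)\Rightarrow C(d(x_1),\dots,d(x_k)),\tag{1}$$

$$\forall x.\ g_0(x)\Rightarrow\exists y,z.\ \bigvee_h\big(g_h(x,y,z)\wedge d(y)\bowtie_h d(z)\big),\tag{2}$$

where the $g$'s are guards, $C$ is tame, and no $\bowtie_h$ is equality. Let $L(\Theta)$ be the set of words $u$ such that $(u,d)\models\Theta$ for some $d$.

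Fix a data word $(uv,d)$. Call the positions of $u$ *left* and those of $v$ *right*. A *value* is a number in the image of $d$.

A finite set $T\subseteq\mathbb Q$ divides $\mathbb Q$ into *slots* $0,\dots,2|T|$, numbered in increasing order. The odd slots are the points of $T$, and the even slots are the remaining open intervals. We obtain new data $d^T$ by moving, within each even slot, the data of all left positions below those of all right positions. Formally, $d^T$ orders positions lexicographically by

$$(\mathrm{slot}(d(p)),\ \epsilon(p),\ d(p)),$$

where $\epsilon(p)=1$ if $p$ is right and its slot is even, and $\epsilon(p)=0$ otherwise.

We say that $T$ *protects* a comparison of $p$ and $p'$ if they lie on the same side, or if the closed interval between $d(p)$ and $d(p')$ meets $T$. The definition gives two facts.

- **(S1)** A protected comparison has the same truth value under $d$ and $d^T$. It stays protected when $T$ grows.
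- **(S2)** If $d^T(p)=d^T(p')$, then $d(p)=d(p')$. If moreover $p$ and $p'$ lie on opposite sides, this value belongs to $T$.

Let $C$ be a tame clause with $k$ variables that is not valid. Assign each variable to a side. A class is *split* if it has variables on both sides. A literal is *crossing* if its variables lie on opposite sides, and *one-sided* otherwise. A *rectangle* is a product $A\times B$, where $A$ consists of assignments of left positions to the left variables, and $B$ of right positions to the right variables.

**Lemma 5.1.** *Suppose that $C$ holds on $A\times B$ and no class is split. There is a set $T$, of size bounded by a computable function of $C$, such that every pair in $A\times B$ satisfies a literal of $C$ protected by $T$.*

*Proof.* Remove from $A$ and $B$ all assignments that satisfy a one-sided literal of $C$, since such a literal is always protected. The remaining assignments satisfy all one-sided pattern literals, so they are constant on classes.

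Crossing literals join different classes. In $C$ they are therefore equalities or order literals. The statement is invariant under exchanging the sides and under reversing the data order. By (T1), we may thus assume that every crossing order literal is $z>y$ or $z\ge y$, with $z$ in a single left class $Z$.

We use induction on the number $e$ of crossing equalities. If $A$ is empty, there is nothing to prove. Otherwise, choose $a_0\in A$ that gives $Z$ the least value, or any $a_0$ if there are no crossing order literals. Put all values of $a_0$ into $T$.

If $(a_0,b)$ satisfies an order literal, then so does $(a,b)$ for every $a\in A$. This literal is protected by the value of $Z$ under $a_0$.

Every other $b$ belongs to a set $B_\lambda$, consisting of those $b$ for which $(a_0,b)$ satisfies the crossing equality $\lambda$. Let $x$ be the left variable of $\lambda$. If $a$ gives $x$ the same value as $a_0$ does, then $\lambda$ is true and protected on $\{a\}\times B_\lambda$. Let $A_\lambda$ contain the remaining $a$. Then $\lambda$ is false throughout $A_\lambda\times B_\lambda$, so we can delete it and apply the induction hypothesis to that rectangle.

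The size of $T$ is at most $f(e)$, where $f(0)=k$ and $f(e)=k+e\,f(e-1)$. ∎

When a class is split, adding a value to $T$ can preserve an equality and so create new obligations. We avoid this by adding only numbers that are not values.

**Lemma 5.2.** *Suppose that $C$ holds on $A\times B$ and some class is split. For every finite $T\subseteq\mathbb Q$, there is a set $S$ of at most $|T|^k$ non-values with the following property. If $T'\supseteq T\cup S$ is finite and $T'\setminus T$ contains no value, then $C$ holds on $A\times B$ under $d^{T'}$.*

*Proof.* For each map $\theta$ from the split classes to $T$, consider the pairs in $A\times B$ for which, under $d$:

- each variable of a split class has the value prescribed by $\theta$; and
- each pattern literal that is one-sided, or has a variable in a split class, is true.

Once the values of $\theta$ are substituted, each condition concerns only one side. These pairs therefore form a rectangle $A_\theta\times B_\theta$. Suppose that it is nonempty.

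The remaining pattern literals are crossing literals between unsplit classes. A split class has at least two variables, so by (T2) none of these literals is hard. Their negations in $C$ are thus strict inequalities, and every pair in $A_\theta\times B_\theta$ satisfies one of them. By (T1) and symmetry, we may assume that they all have the form $z>y$, with $z$ in one unsplit left class $Z$.

Choose $a_0\in A_\theta$ that gives $Z$ the least value $\mu$. Put into $S$ a number $t<\mu$ that exceeds all values below $\mu$. For each $b\in B_\theta$, the pair $(a_0,b)$ satisfies some literal $z>y$. That literal holds for every $(a,b)$ with $a\in A_\theta$, and $t$ protects it. Hence $C$ holds on each $A_\theta\times B_\theta$ under $d^{T'}$.

Now suppose that some $(a,b)\in A\times B$ satisfies the pattern under $d^{T'}$. Every class is then constant under $d^{T'}$. By (S2), each split class is constant under $d$ with a value in $T'$, and hence in $T$. This defines a map $\theta$. All literals that are one-sided or involve a split class are protected, so by (S1) they hold under $d$. Thus $(a,b)\in A_\theta\times B_\theta$, contradicting the previous paragraph. ∎

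**Lemma 5.3 (Separation).** *From a tame specification $\Theta$, one can compute a number $N$ such that, whenever $(uv,d)\models\Theta$, there is a set $T$ with $|T|\le N$ and $(uv,d^T)\models\Theta$.*

*Proof.* Guards do not depend on the data. Let $q$ bound their quantifier rank. For each side, and each rank-$q$ type of a single position within that side, put into $T_0$ the least and greatest values of positions of that type.

Consider a sentence (2), a position $x$ satisfying $g_0$, and witnesses $y,z$ for a disjunct. If $y,z$ lie on the same side, their comparison is protected. Otherwise exactly one of them, say $z$, lies opposite to $x$. By composition, replacing $z$ with a position of the same type on its side preserves the guard. One of the two extreme positions of that type also preserves the comparison. This is clear for order relations. For $\ne$, the two extremes cannot both equal $d(y)$, since $d(z)\ne d(y)$. The new comparison is protected by $T_0$. Hence (2) holds under $d^T$ for every finite $T\supseteq T_0$.

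Next consider the sentences (1), ignoring valid clauses. For each assignment of variables to sides, composition expresses the tuples satisfying the guard as a union of rectangles. The number of rectangles has a computable bound.

Let $T_1$ be the union of $T_0$ and the sets given by Lemma 5.1 for the rectangles without a split class. Apply Lemma 5.2, with the set $T_1$, to each remaining rectangle. Let $T$ be the union of $T_1$ and the resulting sets $S$. By (S1) and the two lemmas, every clause holds on all its rectangles under $d^T$. All bounds depend only on $\Theta$. ∎

### 5.2 From Separation to Automata

**Proposition 5.4.** *For a tame specification $\Theta$, the language $L(\Theta)$ is regular, and an automaton for it is computable.*

*Proof.* Take $N$ from Lemma 5.3. A *coloured data word* also gives each position a colour in $\{0,\dots,2N\}$, subject to two conditions:

- $d(p)\le d(p')$ implies that the colour of $p$ is at most that of $p'$;
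- positions of the same odd colour have equal data.

Define the *sum* of two coloured data words by concatenating them and comparing their data first by colour. Within an odd colour, all data are equal. Within an even colour, the data of the first word lie below those of the second, and each word keeps its own order. The sum is again a data word, and comparisons between the summands depend only on colours.

Let $q$ be the quantifier rank of $\Theta$. The rank-$q$ type of a sum is determined by the rank-$q$ types of its coloured summands. Indeed, winning strategies in the two Ehrenfeucht–Fraïssé games combine into a winning strategy for the sums.

Let $\tau(u)$ be the set of rank-$q$ types of coloured data words with label word $u$. Suppose that $\tau(u)=\tau(u')$ and $uv\in L(\Theta)$. By Lemma 5.3, $\Theta$ has a model $(uv,d^T)$ with $|T|\le N$. Coloured by slots, this model is the sum of its two halves. Replace its first half with a coloured data word of the same type over $u'$. The result satisfies $\Theta$, so $u'v\in L(\Theta)$.

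Thus $L(\Theta)$ has at most $M$ Myhill–Nerode classes, for a computable $M$. Membership in $L(\Theta)$ is decidable by trying all total preorders on the positions. Every class has a representative shorter than $M$, and distinct classes are distinguished by a suffix shorter than $M$. Finitely many membership tests therefore determine the minimal automaton. ∎

### 5.3 Exactness of the Abstraction

**Lemma 5.5.** *Let $\mathcal P$ be local, and let $\phi$ be a conjunction of local formulae and tame constraints. One can compute finitely many tame specifications $\Theta_j$ and a word morphism $\eta$ such that the encoding of $\alpha(\phi)$ is $\bigcup_j\eta(L(\Theta_j))$.*

*Proof. Step 1: removing arithmetic on data.* In each atom of $\phi$ and $\mathcal P$ that has a fixed side, move the offset to that side. Every fixed term is now $f+c$, where the *base* $f$ is $0$, a data variable, or a fixed read. Let $K$ bound all these $|c|$.

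For each base $f$, including $0$, and each $|c|\le K$, introduce a data variable $z_{f,c}$, called a *register*. Replace $f+c$ by $z_{f,c}$ in $\phi$ and $\mathcal P$, and add the following local conditions:

- $z_{f,0}=f$, if $f$ is a read;
- $z_{f,c}<z_{f,c+1}$ for $-K\le c<K$, and no register or array entry lies strictly between these two registers.

Every model of the old formula expands to a model of the new one. Conversely, take an integer model of the new formula. Map the integers that it uses increasingly onto an interval of $\mathbb Z$, sending $z_{0,0}$ to $0$. This preserves all comparisons and makes $z_{f,c}=z_{f,0}+c$. Setting $v:=z_{v,0}$ for the original data variables gives a model of the old formula with the same abstract state. From now on, only the relative order of registers and entries matters.

*Step 2: removing the infinite tails.* Let $E$ bound the absolute values of the constants in index terms. Let $n$ be the largest value of a free index variable. The *frame* at $p\in\mathbb Z$ is the order type of the registers and all entries $a[p+c]$ with $|c|\le E$.

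The frames form a word indexed by $\mathbb Z$, in which we mark position $0$ and the values of the free index variables. Each local formula, including each guard and predicate, translates into a first-order formula about this word.

Call $[-E-1,\,n+E+1]$ the *middle*. The *core* consists of the registers and the entries occurring in frames of the middle. Let $q$ bound the rank of the translated formulae, and fix rank-$q$ types $\sigma^-,\sigma^+$ for the two tails. By composition, the translated formulae, with their free variables in the middle, become first-order formulae about the middle alone.

A frame $\lambda$ is *compatible* with $\sigma^+$ if some integer valuation has frame $\lambda$ at $0$, while its frames at $1,2,\dots$ form a word of type $\sigma^+$. Compatibility with $\sigma^-$ is symmetric. Compatibility is decidable: translate the type into LTL, express frames by comparisons, require the registers to stay constant, and apply [7].

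Consider a rational valuation of the core whose first and last frames are compatible with $\sigma^-$ and $\sigma^+$. We claim that, up to order isomorphism, it extends to an integer state with these tail types.

Choose integer witnesses for the two compatibilities. Each overlaps the core in the registers and entries of one end frame, and has the same order type there. The witnesses overlap each other only in the registers. Scale the core values to integers with sufficiently large gaps. For each witness, there is then a strictly increasing map $\mathbb Z\to\mathbb Z$ sending its values on the overlap to the core values. Applying these maps and joining the three valuations proves the claim.

*Step 3: forming a data word.* List the core, with the registers first and then the entries in order of position. Label each item with its register or array name. For entries at middle positions, include the frame and the marks. On the first entry of each position in $[1,n]$, also record the corresponding letter of the encoded abstract state. Let $\eta$ keep these letters and erase everything else.

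For each pair $(\sigma^-,\sigma^+)$, form the following specification.

- A closed guard checks the format, the compatibility of the end frames, the local conjuncts, and the recorded letters.
- Sentences (1) with one-literal clauses require the data to agree with the recorded frames.
- Each universal constraint becomes a sentence (1) with the same clause. Its guard says that some indices in the stated range satisfy the original guard, and that $x_1,\dots,x_k$ are the items denoted by $e_1,\dots,e_k$ at those indices. These items lie in the core.
- Each witness constraint becomes a sentence (2) in the same way. Here $x$ is the first entry at position $i$, and $y,z$ are the compared items.

The core of any model satisfies one of these specifications. Conversely, by Step 2, each model of a specification extends to a model of the array formula with the recorded abstract state. ∎

**Theorem 5.6 (Exactness).** *Let $\mathcal P$ be a finite set of local indexed predicates, and let $\phi$ be a tame formula. Then $\alpha(\phi)$ is regular, and an automaton for it is computable from $\phi$ and $\mathcal P$. In particular, satisfiability of tame formulae is decidable.*

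*Proof.* Treat the outer existential variables as free variables that are not parameters. Write the matrix as a disjunction of conjunctions. By Lemma 5.5 and Proposition 5.4, the abstraction of each conjunction is effectively regular. Take their union and project away the existential variables. Finally, $\phi$ is satisfiable exactly when $\alpha(\phi)$ is nonempty. ∎

## 6 Limits of Exact Abstraction

We now show that every wild clause can test two words for equality.

A *track* is an array whose entries in $[1,n]$ come from a finite alphabet of constants that includes a blank. It *spells* the word obtained by deleting the blanks. Any regular condition on a tuple of tracks can be imposed by a local formula, using an auxiliary array for the run of an automaton. A word is *$H$-padded* if it belongs to $\#^H\Delta^*{\dashv}\,\#^H$, where $\#$ and $\dashv$ are not in the alphabet $\Delta$.

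**Lemma 6.1.** *For every wild clause $C$ there is a number $H$ with the following property. Given $\Delta$ and two tracks, one can compute a conjunction $\mathrm{Eq}$ of local formulae and universal constraints over $C$, using auxiliary arrays. If the tracks spell $H$-padded words $u$ and $v$, then the auxiliary arrays can be chosen to satisfy $\mathrm{Eq}$ if and only if $u=v$.*

*Proof. Step 1: arranging the pattern.* Say that a class is *above* another if it is reachable from it by a nonempty path of edges; *below* is the converse. We list the classes as $K_1,\dots,K_r$ so that all edges go forward, with two distinguished consecutive classes $X=K_j$ and $Y=K_{j+1}$. We also choose $\delta\in\{0,1\}$ and declare some variables left. All other variables are right. There are three cases.

(a) *Some class $X$ has both an incoming and an outgoing edge.* Let $Y$ be minimal among the classes above $X$. Then $X\to Y$ is an edge. List first the classes below $Y$ other than $X$, then $X,Y$, and then the rest. Declare $X$ left, and put $\delta=1$.

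(b) *There is no such class, and (T1) fails.* Then two edges have different tails and different heads. To see this, take two edges with different tails. If they share a head, an edge with another head differs in its tail from one of them.

Call the two edges $X\to Y$ and $U\to W$. Their four endpoints are distinct. List first the classes without incoming edges, ending with $X$, then $Y$, and then the rest. Declare $X$ and $W$ left, and put $\delta=1$.

(c) *(T1) holds and (T2) fails.* A hard literal joins classes $X,Y$, and a third class $Z$ has at least two variables. By (T1), no class has both an incoming and an outgoing edge. Negating all data reverses the edges and preserves locality, so we may assume that $Z$ has no incoming edge.

Name $X,Y$ so that $X$ is not above $Y$. List first the other classes that are above neither of them, including $Z$, then $X,Y$, and then the rest. Declare $X$ and one variable of $Z$ left, and put $\delta=0$.

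In (a) and (b), edges cross between the sides in both directions. In (c), the class $Z$ is split. In every case, therefore:

> **(F)** $C$ holds if all left values are smaller than all right values, or if all are larger.

*Step 2: the formula.* Put $H=3r$. Let $L_t$ and $R_t$ be the entries of two auxiliary arrays at the $t$-th non-blank position of the first and second track, respectively. A local formula requires each array to increase strictly at the non-blank positions of its track, and to keep its previous value at the blank ones. It also requires $L_t=R_t=t$ for $t\le H$. Two further arrays count non-blank positions modulo $2H+1$.

Call $t$ *active* in $u$ if $H<t\le|u|-H$, and likewise for $v$. A *template* gives each class $K$ a shift $o(K)\in[-H,H]$. Its instance at $(t,t')$ assigns $L_{t+o(K)}$ to the left variables of $K$ and $R_{t'+o(K)}$ to its right variables.

To *impose* a template is to require $C$ at all instances where $t$ is active in $u$, $t'$ is active in $v$, and $t\equiv t'\pmod{2H+1}$. This is a universal constraint over $C$, because local guards can read the counters and define the next non-blank position. We impose two kinds of templates.

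- *Step templates* have $o(K_h)=3(h-j)$, except that $o(Y)=-\delta$. In case (b) we use $r$ templates, in which $o(W)$ is replaced by each of $1,\dots,r$. We also impose the step templates with the roles of the two tracks exchanged.
- The *test template* has $o(K_h)=3(h-r)$. We impose it only where $u_t\ne v_{t'}$.

*Step 3: equal words satisfy the formula.* Suppose that $u=v$, and take $L_t=R_t=t$. Instances with $t\ne t'$ have $|t-t'|>2H$, so they satisfy $C$ by (F).

For $t=t'$, the test template is not imposed. A step template gives $X$ the value $t$ and $Y$ the value $t-\delta$. This violates the edge $X\to Y$ in cases (a) and (b), and the hard literal in case (c). Hence $C$ holds.

*Step 4: the formula forces equality.* Suppose that $\mathrm{Eq}$ holds. Let $J(t)$ be the statement

$$L_{p-\delta}\le R_p\quad\text{and}\quad R_{p-\delta}\le L_p\qquad\text{for all }\delta<p\le t.$$

The initial conditions give $J(H)$. Let $t$ be active in both words, and assume $J(t-1)$. Both sequences increase strictly, so

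$$\max(L_p,R_p)<\min(L_{p'},R_{p'})\qquad\text{whenever }p\le t-3\text{ and }p+2\le p'\le t.\tag{3}$$

In case (c) we also have $L_p=R_p$ for $p<t$. Since $Z$ has a negative shift in every template, it is constant in all instances at $(t,t)$.

Suppose that $L_t<R_{t-\delta}$, and consider a step template at $(t,t)$. By (3), the values increase strictly along $K_1,\dots,K_j=X$. By assumption, $Y$ is larger than $X$. The later classes, apart from $W$ in case (b), are right and have increasing shifts, so their values continue to increase. In cases (a) and (c), the pattern therefore holds by (R).

In case (b), the class $W$ has no outgoing edge. Its value exceeds that of $X$, and hence that of every class with an outgoing edge. The $r$ templates give $W$ distinct values, one of which differs from the values of the other $r-1$ classes. For that template, the pattern again holds by (R).

This contradicts $\mathrm{Eq}$, so $R_{t-\delta}\le L_t$. The exchanged templates give $L_{t-\delta}\le R_t$. Thus $J(t)$ holds.

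By (3) and (R), the test template at $(t,t)$ also satisfies the pattern. It cannot have been imposed there, so $u_t=v_t$. By induction, the words agree at all indices active in both. Each word has $\dashv$ exactly at its last active index. Hence $u=v$. ∎

**Theorem 6.2 (Sharpness).** *Each class below has an undecidable satisfiability problem. Each also contains a formula whose abstraction, for suitable local predicates, is not regular.*

1. *Conjunctions of local formulae and universal constraints over any one fixed wild clause.*
2. *Conjunctions of local formulae and witness constraints that use equality.*
3. *Singly indexed formulae that use local atoms and atoms $a[i+c]+e\bowtie b[i+c']$. Here $(e,\bowtie)$ is any one fixed pair for which $x+e\bowtie y$ is not equivalent over $\mathbb Z$ to an offset-free comparison.*

*Proof.* (1) Let the morphisms $f_1,f_2$ be an instance of Post's correspondence problem. A regular condition makes two tracks spell the padded forms of a nonempty word $x$ and of $f_1(x)$: it places each letter $c$ on the first track, followed by $f_1(c)$ on the second. Two more tracks similarly spell $x'$ and $f_2(x')$. Trailing blanks equalize the lengths. Two copies of $\mathrm{Eq}$ express $x=x'$ and $f_1(x)=f_2(x')$. The conjunction is satisfiable exactly when the instance has a solution.

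For non-regularity, require two tracks $b,b'$ to spell padded powers of a letter $c$, with the first word entirely before the second, and add $\mathrm{Eq}$. Take the predicates $b[\iota]=c$ and $b'[\iota]=c$. An erasing morphism maps the encoded abstraction onto $\{0^p1^p:p\ge0\}$.

(2) Use strictly increasing sequences $L_t,R_t$ as before. Require each non-blank position of either track to have a non-blank position on the other track with the same letter and an equal auxiliary value. The two sequences then have the same set of values, so they coincide and $u=v$. Conversely, equal words satisfy this condition with $L_t=R_t=t$. The argument of (1) now applies.

(3) After possibly exchanging the variables, the comparison or its negation is $y=x+e'$ or $y\le x+e'$, for some $e'\ge1$. In the latter case, a strict chain of $e'-1$ auxiliary entries between $x$ and $y$ forces $y=x+e'$. A formula can therefore require $a[i+1]=a[i]\pm e'$ at selected positions. Together with the local atoms $a[i+1]=a[i]$ and $a[i]=0$, this describes the halting runs of a two-counter machine.

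For non-regularity, describe a counter that starts at zero, rises, and then falls back to zero. The predicate $a[\iota]<a[\iota+1]$ yields the words $1^p0^p$. ∎

If $\alpha(\phi)$ is not regular, then $\phi$ has no least regular abstraction: every regular superset contains a spurious state, whose removal preserves regularity. We obtain the following classification.

**Corollary 6.3 (Dichotomy).** *Let $\mathcal C$ be a set of order clauses. Consider the positive combinations of local formulae and universal constraints over $\mathcal C$. The following are equivalent.*

1. *Every clause in $\mathcal C$ is tame.*
2. *For all local predicates, every such formula has a least regular abstraction.*
3. *For all local predicates, the abstraction of every such formula is regular and computable.*
4. *Satisfiability of these formulae is decidable.*

## 7 Verification of Array Systems

An array system has an initial formula $\phi_I$ and a transition formula $\phi_T$ over current and primed variables. We take $\phi_T$ to include the requirement that parameters do not change. For a state formula $\beta$, put

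$$I=\alpha(\phi_I),\qquad R=\{(\alpha(s),\alpha(t)):(s,t)\models\phi_T\},\qquad B=\alpha(\beta).$$

**Theorem 7.1.** *Let $\phi_I,\phi_T,\beta$ be tame, and let $\mathcal P$ be local.*

1. *Automata for $I$, $R$ and $B$ are computable.*
2. *If no $R$-path from $I$ reaches $B$, then no reachable state satisfies $\beta$. If no infinite $R$-path from $I$ stays in $B$, then no infinite execution satisfies $\beta$ throughout.*
3. *If either premise in (2) holds for some regular abstractions of $\phi_I,\phi_T,\beta$ over $\mathcal P$, then it holds for $I,R,B$.*
4. *Given $k$, it is decidable whether $\beta$ is reachable in $k$ steps for some parameter values.*

*Proof.* For (1), apply Theorem 5.6, using $\mathcal P$ and its primed copy for $\phi_T$. For (2), observe that $\alpha$ maps executions to $R$-paths from $I$. For (3), any regular abstractions contain $I$, $R$ and $B$, respectively. For (4), conjoin $\phi_I$, $k$ renamed copies of $\phi_T$, and a renamed copy of $\beta$. The result is tame, so its satisfiability is decidable. ∎

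Thus a counterexample in this abstract system cannot be removed by computing more precise abstractions of the same three formulae over the same predicates.

Inductiveness is also decidable for a tame $\phi_T$ and any Boolean combination $J$ of local formulae and tame universal constraints. Indeed, $J\wedge\phi_T\wedge\neg J'$ is equivalent to a tame formula.

Every guarded command of [12] with a local guard has a local transition formula. Its assignments involve only fixed terms, and its untouched entries satisfy $a'[i]=a[i]$. Theorem 5.6 therefore covers the transition formulae and predicates of all four case studies in [12], provided that the modulus $k$ in Dijkstra's protocol is read as a data variable. That protocol's assumption $n\le k$ then compares an index with a data value, and is not covered.

## 8 Related Work

Indexed predicates go back to Flanagan and Qadeer [8] and Lahiri and Bryant [14]. The word abstraction studied here, and its use in regular model checking, are due to Hong and Lin [12].

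Other decidable array logics make different trade-offs. The array property fragment of Bradley, Manna and Sipma [5] permits rich value constraints. It excludes successor terms on universal indices and strict comparisons between them. Habermehl, Iosif and Vojnar [10, 11] allow difference constraints between entries in $\exists^*\forall^*$ fragments, whose restricted Boolean structure leads to flat counter automata. Tame formulae restrict offsets instead. They allow data-dependent guards with arbitrary alternation, together with disjunctive constraints on distant entries.

The frames in Lemma 5.5 come from the treatment of constraint LTL by Demri and D'Souza [7], and the purely local case of Theorem 5.6 is close to their method. Carapelle, Kartzow and Lohrey [6] show that non-local constraints can make such temporal logics undecidable. Bhaskar and Praveen [1] obtain decidability results when access to remote positions is controlled by regular expressions. Part (2) of Theorem 6.2 follows the undecidability argument for ordered data of Bojańczyk et al. [4]. Part (3) is the familiar counter encoding [7, 11]. To our knowledge, the separation lemma and the classification of clauses are new.

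Bodirsky and Kára [2] classify order constraints by the complexity of their finite satisfaction problems. Condition (T1) and our rearrangement of values are reminiscent of their shuffle-closed relations. Disjunctions of disequalities were studied by Koubarakis [13]. The boundary found here differs from tractability: the Horn clause $x\ne y\vee u=v$, for example, is wild. Bodirsky, Knäuer and Rudolph [3] use a lockstep propagation related to that of Lemma 6.1 to separate a Datalog query from monadic second-order logic.

## 9 Concluding Remarks

For tame formulae and local predicates, regular overapproximation can be replaced by the exact abstraction. With arbitrary local guards, no further order clause can be admitted.

Two questions remain. First, our construction enumerates first-order types and is not elementary. We have not implemented it, and efficient versions for simple guards would be useful. Second, the dichotomy classifies clauses used under independent guards. A particular conjunction of clauses under a shared guard may behave well even if one of its clauses is wild. We leave the classification of such conjunctions open.
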